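# Matching Any Known-Quality Reuse Policy for Almost Every Quality Parameter: A Sharp Threshold on Scheduling Work

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that reuses results across models must decide what to prepare and retain while it learns how reuse affects quality. Existing guarantees for this problem compare decisions within the learner's own retention history and rely on a scheduler that certifies its error. We ask how much work is needed to match the total cost of an arbitrary black-box policy that knows the quality parameter and manages its own store. We assume linear quality, bounded costs and delays, inputs fixed in advance, and a parameter drawn from a known distribution, such as the uniform one.

The answer is a sharp threshold. Allow $O(Tq_T)$ simulated policy steps in the first $T$ epochs, with $q_T$ nondecreasing. If $\sum_t 1/(tq_t)<\infty$, then for every $\varepsilon>0$ some learner has regret $O(T^{1/2+\varepsilon})$ almost surely against any given policy. If the series diverges, every learner has linear regret infinitely often on some instance. Polylogarithmic amortized work gives $\widetilde O(\sqrt T)$ regret. The same threshold governs adaptive inputs, when the benchmark is a black-box scheduler run on the observed state and the learner chooses among its outputs. The proofs rest on two inequalities that compare one hidden draw with a few posterior samples at all times simultaneously.

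## 1 Introduction

A summary or cache computed by one language model can serve many tasks of another. Such reuse saves computation, but its effect on quality must be learned. Cheng et al. (2026) formulate this as online scheduling with shared preparation costs. Their algorithm, QARS, optimizes optimistic costs until a certified gap falls below the statistical uncertainty. It has $\widetilde O(\sqrt T)$ regret if every epoch passes this test.

An operator usually already has a policy that works well when quality is known, perhaps local search combined with an eviction rule. Such a policy may have no certificate and no approximation ratio. We study the following question: *how much scheduling work does a learner need to do as well as this policy would have done with the true quality?* There are two challenges.

*Challenge I: Uncertified scheduling.* A heuristic can solve the true instance optimally and fail on an estimated one. Its failure may be caused by a result that it never selects, so feedback need not correct it. Optimism and single-sample Thompson sampling both incur linear regret in this way (Proposition 1).

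*Challenge II: Retention histories.* A retained result changes later preparation costs. A small error in the parameter can therefore produce a different store for the rest of the run. Cheng et al. note that their regret does not compare policies with different retention histories.

We address both challenges with *Sampled Replay Scheduling* (SRS). It replays the policy under a few posterior samples and competes with every way of switching twice among these runs. Our results assume linear quality, bounded costs and delays, and a parameter drawn from a known distribution. Our contributions are as follows:

- **Matching a policy on its own history.** For inputs fixed in advance, SRS matches any given known-quality policy up to $\widetilde O(\sqrt T)$ almost surely, with polylogarithmically many policy steps per epoch on average (Theorem 1 and Corollary 1).
- **A sharp work threshold.** In this setting, a budget of $O(Tq_T)$ black-box steps permits almost surely sublinear regret if and only if $\sum_t1/(tq_t)<\infty$. Every such budget permits regret $O(T^{1/2+\varepsilon})$ (Theorem 2).
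- **Adaptive inputs.** For regret along observed states, the same condition is sufficient to match any scheduler, with only an almost surely bounded term beyond the learning error. It is necessary for learners that choose among the scheduler's outputs (Theorem 3).

## 2 Related Work

### 2.1 Computation Reuse

We use the cost and feedback model of Cheng et al. (2026). Their regret bound contains the scheduler's error on optimistic instances, and their work bound needs small components and one resource. We need neither condition, but we give up a guarantee for every parameter. Proposition 2 shows that this loss is unavoidable for our benchmark.

For paging with unknown weights, Levy et al. (2024) obtain an $O(\log k)$ competitive ratio plus a square-root learning term. That result preserves a worst-case ratio, whereas we match a given policy's realized cost.

### 2.2 Online Learning

The closest result is that of Wen et al. (2015). Following Russo and Van Roy (2014), they bound the *Bayes* regret of Thompson sampling against an arbitrary oracle run on the true weights. Guha (2026) makes a related comparison for an episodic planner. Regret against a suboptimal benchmark can be negative, so a Bayes bound allows linear regret on half of the parameters. Our bounds hold for almost every parameter and all horizons at once.

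Feige et al. (2014) show that competing with stateful policies is hard when bandit feedback hides their states. Here the inputs are observed, so runs can be simulated.

Several of our ingredients are known:

- multiple posterior samples (Asmuth et al., 2009) and binary rounding of feedback (Agrawal and Goyal, 2012);
- confidence sets with rare updates (Abbasi-Yadkori et al., 2011);
- combining online algorithms (Blum and Burch, 2000) and switching comparators (Herbster and Warmuth, 1998);
- perturbed leaders (Kalai and Vempala, 2005) with restarts (Altschuler and Talwar, 2018).

Haghtalab et al. (2021) couple an adaptively chosen smooth draw with several independent samples. To our knowledge, the work threshold and Lemmas 1 and 2 are new.

### 2.3 Coupled Scheduling

With an NP-hard action problem, regret is usually measured against a scaled optimum (Chen et al., 2013), including for local search (Benadè et al., 2026). This benchmark can be far weaker than the heuristic's actual performance. Lin et al. (2015) and Kong et al. (2021) compare with the actual output of the greedy algorithm, using its structure. Wang and Chen (2018) show that Thompson sampling can fail with an approximation oracle. We assume nothing about how the policy computes its decisions.

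## 3 System Model and Problem Formulation

### 3.1 System Model

**Scheduling inputs.** At epoch $t$, an input $u_t$ specifies at most $M$ tasks, a finite result catalogue, the compatible pairs $(r,g)$ and the resource constraints. It also gives nonnegative preparation costs $F_{g,t}$, nonnegative execution costs $e_{rg,t}$, and contexts $\phi_{rg,t}\in\mathbb R^d$ of norm at most one.

**Scheduling decisions and cost.** After seeing $u_t$, the system chooses $a=(x,y)$. The binary vector $y$ gives the results held during the epoch. The binary vector $x$ assigns each task to a compatible held result or to native execution. The feasible set depends only on $u_t$, and the store is initially empty. If the previous decision was $a'=(x',y')$, the cost is

$$
J_t(a\mid a')=\sum_gF_{g,t}\,y_g(1-y'_g)+\sum_{(r,g)}(e_{rg,t}+\omega\ell_{rg,t})\,x_{rg},
\qquad \ell_{rg,t}=\phi_{rg,t}^\top\theta^\star .
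$$

A known constant $B$ bounds this cost for all decisions and all losses in $[0,1]$.

**Quality feedback.** Each executed assignment yields a loss in $[0,1]$, revealed before epoch $t+D+1$. The learner replaces it by a bit that equals one with that probability. The *history* consists of the inputs, decisions, revealed bits and the learner's scheduling randomness. Let $\mathcal F_t$ be the history just before scheduling at epoch $t$.

**Assumption 1 (Quality model).** The parameter $\theta^\star$ is drawn from a known distribution $\mu$ on a set $\Theta$. Every $\theta\in\Theta$ satisfies $\|\theta\|_2\le S$ and $\phi^\top\theta\in[0,1]$ for all contexts. Given $\theta^\star$ and the preceding history, each revealed bit has mean $\phi^\top\theta^\star$. Given the preceding history, new inputs and reveal times are independent of $\theta^\star$.

Thus "almost surely" means with probability one for $\mu$-almost every $\theta^\star$. For uniform $\mu$, the exceptional parameters have Lebesgue measure zero. They may depend on the policy and the inputs.

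**Assumption 2 (Exogenous inputs).** The input sequence is arbitrary and unknown to the learner, but fixed in advance.

### 3.2 Problem Formulation

A *known-quality policy* $\mathsf P$ is any measurable map from $(\theta,u_1,\dots,u_t)$ to a feasible decision $a_t^\theta$. Randomized policies are covered by fixing their seeds. The *policy regret* is

$$
R_T^{\mathsf P}=\sum_{t\le T}J_t(a_t\mid a_{t-1})-\sum_{t\le T}J_t\big(a_t^{\theta^\star}\mid a_{t-1}^{\theta^\star}\big).
$$

The learner has black-box access to $\mathsf P$. At any time, it may start a *run* from epoch 1 with any $\theta$. One *step* advances a run through its next input, which must already have arrived, and returns the decision. *Work* is the number of steps. The learner may execute any feasible decision.

Two facts delimit the problem.

**Proposition 1 (One estimate is insufficient).** There is a repeated four-task instance with $\mu$ uniform on $[0,1]$ on which best-improvement local search is optimal for every $\theta^\star>1/2$. For these parameters, running it on optimistic losses has regret $4T$. Running it on one posterior sample per epoch has expected regret $2T$, although its Bayes regret is zero.

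**Proposition 2 (Exceptional parameters).** Suppose a learner's work is bounded by any finite function of $T$. Then there are a policy, a fixed input sequence and a value of $\theta^\star$ for which $\limsup_TR_T^{\mathsf P}/T\ge1/8$ with probability at least $1/2$.

Appendices A and D give the proofs.

## 4 Sampled Replay Scheduling

### 4.1 Algorithm Overview

SRS takes nondecreasing positive integers $q_t$, an update parameter $\varepsilon\in[0,1]$ and a confidence level $\delta\in(0,1)$. Let $W_t$ be $MI$ plus the sum of $\phi\phi^\top$ over all assignments executed before epoch $t$.

> **Algorithm 1 (SRS).** The first phase starts at epoch 1. A phase starting at $\tau\in[2^b,2^{b+1})$ has horizon $L=2^{b+1}-\tau$ and proceeds as follows.
>
> 1. Freeze the optimistic loss function $\ell_\tau^-$ in (1).
> 2. Draw $q_\tau$ independent parameters from the posterior $\mu_\tau$, and replay $\mathsf P$ under each through epoch $\tau-1$.
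> 3. At each epoch, advance all these runs and execute the decision of the run chosen by Algorithm 2.
> 4. If $\det W_t>2\tau^\varepsilon\det W_\tau$ at some $t<2^{b+1}$, the phase is *cut*, and the next starts at the first such $t$. Otherwise it is *complete*, and the next starts at $2^{b+1}$.

### 4.2 Quality Learning for Challenge I

Let $(\phi_i,z_i)$ be the contexts and bits revealed before epoch $t$. By Assumption 1, the law of $\theta^\star$ given $\mathcal F_t$ is

$$
\mu_t(d\theta)\propto\prod_i(\phi_i^\top\theta)^{z_i}(1-\phi_i^\top\theta)^{1-z_i}\,\mu(d\theta).
$$

We assume exact samples from $\mu_t$. It is log-concave when $\mu$ is uniform on a convex body. Define

$$
V_t=MI+\sum_i\phi_i\phi_i^\top,\qquad \widehat\theta_t=V_t^{-1}\sum_i\phi_iz_i,\qquad \Lambda_t=d\log(1+t/d),
$$

$$
\beta_t=\tfrac12\sqrt{\Lambda_t+2\log(2t^2/\delta)}+S\sqrt M,\qquad
\ell_t^-(\phi)=\operatorname{clip}_{[0,1]}\big(\phi^\top\widehat\theta_t-\beta_t\|\phi\|_{V_t^{-1}}\big).\tag{1}
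$$

Posterior samples generate the candidate decisions, and optimistic losses only rank them. The benchmark run is therefore exchangeable with the sampled runs, however irregular the policy is.

### 4.3 Two-Switch Tracking for Challenge II

Fix a phase. Let $C_n^i$ be the cost of run $i$ over the first $n\le L$ epochs from $\tau$, using its own store and the frozen losses. A *path* selects one run for each epoch and changes run at most twice. Its cost is the sum of the selected increments $C_n^i-C_{n-1}^i$. Let $\Pi$ be the set of paths through the sampled runs, so $|\Pi|\le q_\tau^3L^2$.

> **Algorithm 2 (Two-switch tracking).** Make successive *attempts*.
>
> 1. For each $\pi\in\Pi$, draw an independent exponential variable $\xi_\pi$ with mean $B\sqrt L$. Start a new attempt if $\max_\pi\xi_\pi>B\sqrt L\log(4|\Pi|)$.
> 2. At each epoch, follow the path that minimizes its cost since the attempt began, including the current epoch, minus $\xi_\pi$.
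> 3. If this would bring the number of leader changes above $4\sqrt L$, start a new attempt at the current epoch instead.

Following the best single run is insufficient, because runs can take turns being ahead. Two switches limit how often this can matter. For a set $A$ of runs, let $P_n(A)$ be the least cost of a path in $A$ over the first $n$ epochs. Define the *switching gain*

$$
Z(A)=\min_{k\in A}C_L^k-P_L(A)\ge0 .
$$

**Lemma 1 (Few runs are ever ahead).** Let $I$ be a finite set of at least two runs, and let $r>0$. Call $i\in I$ *$r$-ahead* if $C_n^i+r<P_n(I\setminus\{i\})$ for some $n\le L$. For every $A$ obtained by deleting one run from $I$, the number of $r$-ahead runs is at most

$$
2+3\log\big(1+Z(A)/r\big).
$$

Appendix B gives the proof. If many runs are ahead at some time, the learner gains exponentially much by switching. This gain protects it in later phases.

## 5 Theoretical Guarantees

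Throughout, $C$ denotes a universal constant. Asymptotic statements hold the model parameters fixed, and constants in almost-sure bounds may be random. Define

$$
\mathcal L_T=2\omega\beta_T\sqrt{2(1+D)MT\Lambda_T}=\widetilde O(\sqrt T),\qquad
\kappa_t=\min\{1/\varepsilon,\log_2(2t)\},
$$

where $1/0=\infty$. Up to a logarithm, $\mathcal L_T$ is the worst-case learning term of Cheng et al. (2026).

### 5.1 Decision Quality

**Theorem 1 (Policy regret).** Under Assumptions 1 and 2, SRS uses at most $12d\kappa_TTq_T$ steps by epoch $T$. Let $H\le\infty$ and $Q_H=\sum_{t\le H}\kappa_t/(tq_t)$. For every policy, with probability at least $1-2\delta-CdQ_H$, all $T\le H$ satisfy

$$
R_T^{\mathsf P}\le\sqrt{2T^\varepsilon}\,\mathcal L_T+CB\Big(d\log(2T)+\log\frac1\delta\Big)\sqrt T\,\log(2Tq_T).\tag{2}
$$

If $Q_\infty<\infty$ and $q_t$ grows at most polynomially, then $R_T^{\mathsf P}\le\widetilde O(T^{(1+\varepsilon)/2})$ almost surely.

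Appendix C gives the proof. Setting $\varepsilon=0$ yields the following.

**Corollary 1 (Square-root regret).** Under Assumptions 1 and 2, the choice $q_t=\lceil\log^3(2t)\rceil$ gives $R_T^{\mathsf P}\le\widetilde O(\sqrt T)$ almost surely, with $O(dT\log^4(2T))$ steps. For a finite horizon $H$, a constant $q=O(d\log^2(2H)/\delta)$ gives (2) with probability at least $1-3\delta$.

### 5.2 Computational Efficiency

**Theorem 2 (Work threshold).** Let $q_t$ be nondecreasing positive integers, and suppose Assumptions 1 and 2 hold.

(a) If $\sum_t1/(tq_t)<\infty$, then for every $\varepsilon>0$ some learner uses $O(Tq_T)$ steps and has $R_T^{\mathsf P}\le O(T^{1/2+\varepsilon})$ almost surely, for every policy and input sequence.

(b) If $\sum_t1/(tq_t)=\infty$, then for every learner that uses $O(Tq_T)$ steps there are a policy and an input sequence with $\limsup_TR_T^{\mathsf P}/T\ge1/8$ almost surely. This holds with $d=M=1$, two results and uniform $\mu$.

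Part (a) follows from Theorem 1 with sample counts $\min\{q_t,t\}$ and $\varepsilon\le1$, because $\kappa_t\le1/\varepsilon$. Appendix D proves part (b), which places no limit on the learner's other computation. For example, $\log T\,(\log\log T)^2$ steps per epoch suffice, and $\log T\log\log T$ do not.

### 5.3 Adaptive Inputs

We now drop Assumption 2 and compare decisions along observed states, as Cheng et al. do. The state $s_t$ consists of $u_t$ and the learner's store, and we write $J_t(a)$ for $J_t(a\mid a_{t-1})$. A *scheduler* $\mathsf A(s,\theta)$ is any measurable map to feasible decisions. Put

$$
R_T^{\mathsf A}=\sum_{t\le T}\big[J_t(a_t)-J_t(\mathsf A(s_t,\theta^\star))\big].
$$

*Best-of-$q$ scheduling* calls $\mathsf A(s_t,\cdot)$ on $q_t$ fresh samples from $\mu_t$. It executes the output of least optimistic cost $J_t^-$, computed with $\ell_t^-$.

**Theorem 3 (Threshold for adaptive inputs).** Let $q_t$ be nondecreasing positive integers, and suppose Assumption 1 holds.

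(a) For every scheduler and $H\le\infty$, with probability at least $1-2\delta-38\sum_{t\le H}1/(tq_t)$, best-of-$q$ scheduling satisfies

$$
R_T^{\mathsf A}\le\mathcal L_T+B\big(4+2\log(1/\delta)\big)\qquad\text{for all }T\le H .
$$

If $\sum_t1/(tq_t)<\infty$, then $\sup_T(R_T^{\mathsf A}-\mathcal L_T)<\infty$ almost surely.

(b) Suppose the series diverges. Consider any learner that makes $O(Tq_T)$ calls by epoch $T$, each on the current state, and executes only the native schedule or an output of a current call. There are a scheduler and adaptive inputs with $\limsup_TR_T^{\mathsf A}/T\ge3/8$ almost surely.

Let $\eta_t^\star$ be the scheduler's optimization error on the *true* instance. When the series converges, part (a) almost surely bounds regret against the per-epoch optimum by $\sum_t\eta_t^\star+\mathcal L_T+O(1)$. No certificate is needed.

The proof uses the following inequality. Its benchmark sequence need not be adapted, which allows all its terms to depend on one hidden parameter.

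**Lemma 2 (Best-of-$q$ maximal inequality).** Let $(\mathcal F_t)$ be a filtration, $q_t$ nondecreasing positive integers, and $X_t\in[0,1]$ arbitrary random variables. Let $Y_t$ be $\mathcal F_{t+1}$-measurable. Suppose that, given $\mathcal F_t$, it is distributed as the minimum of $q_t$ independent draws from the conditional law of $X_t$. Then for $x\ge0$ and $H\le\infty$,

$$
\Pr\Big(\sup_{T\le H}\sum_{t\le T}(Y_t-X_t)>4+2x\Big)\le e^{-x}+38\sum_{t\le H}\frac1{tq_t}.
$$

Appendix E proves Lemma 2 and Theorem 3.

## 6 Conclusion

For exogenous inputs and almost every quality parameter, slightly more than logarithmically many simulation steps per epoch replace knowledge of reuse quality. This holds for uncertified policies with their own retention histories, and the condition $\sum_t1/(tq_t)<\infty$ is exact.

Our work measure excludes posterior sampling and the polynomial arithmetic of Algorithm 2. The lower bounds use artificial black boxes, so particular policies may need less work. We leave open whether every budget in Theorem 2(a) also permits $\widetilde O(\sqrt T)$ policy regret.

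## Appendix A. Proof of Proposition 1

Arrange four tasks in a $2\times2$ grid. The store holds two results, preparation is free, native execution costs 10, and $\omega=1$. There are five results:

- $g_1,g_2$ serve the two rows at cost 0 per task.
- $h_1,h_2$ serve the two columns at cost 1 per task.
- $g_0$ serves column 1 at cost $7+\theta$ per task and column 2 at cost $2+\theta$.

Only $g_0$ has a nonzero context. The savings over native execution are:

| Store | Saving | Store | Saving |
|---|---|---|---|
| $g_i$ | $20$ | $g_i,h_j$ | $29$ |
| $h_j$ | $18$ | $g_0,g_i$ | $31-2\theta$ |
| $g_0$ | $22-4\theta$ | $g_0,h_1$ | $34-2\theta$ |
| $g_1,g_2$ | $40$ | $g_0,h_2$ | $24-2\theta$ |
| $h_1,h_2$ | $36$ | | |

Here $i,j\in\{1,2\}$. Local search starts empty and takes the best improving addition, removal or swap. For $\theta>1/2$, it reaches the optimum $\{g_1,g_2\}$. For $\theta<1/2$, it visits $\{g_0\}$ and $\{g_0,h_1\}$ and stops at $\{h_1,h_2\}$.

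Neither output uses $g_0$. Its optimistic loss therefore stays zero, and the posterior stays uniform. Optimism saves 36 per epoch, and one sample saves 38 on average. The benchmark saves 40 for $\theta^\star>1/2$ and 36 for $\theta^\star<1/2$. ∎

## Appendix B. Proof of Lemma 1

Let $k$ minimize $C_L^k$ over $A$. List the $r$-ahead runs in $A\setminus\{k\}$ as $i_1,\dots,i_h$, with witnessing times $n_1\le\dots\le n_h$. At most two $r$-ahead runs are omitted, so it suffices to bound $h$, and we may assume $h\ge1$. Define $\Delta_0=0$ and

$$
\Delta_l=\min\big\{C_{n_l}^j-C_{n_l}^{i_l}:\ j\in\{k,i_{l+1},\dots,i_h\}\big\}.
$$

A single run is a path, so $\Delta_1>r$.

Let $l\ge2$ and $j\in\{k,i_{l+1},\dots,i_h\}$. Follow $i_{l-2}$ until $n_{l-2}$, then $i_{l-1}$ until $n_{l-1}$, and then $j$ until $n_l$. Omit the first segment if $l=2$. This path avoids $i_l$, and its cost is

$$
\big(C_{n_{l-2}}^{i_{l-2}}-C_{n_{l-2}}^{i_{l-1}}\big)+\big(C_{n_{l-1}}^{i_{l-1}}-C_{n_{l-1}}^{j}\big)+C_{n_l}^j
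\le C_{n_l}^j-\Delta_{l-2}-\Delta_{l-1},
$$

where the first bracket is zero for $l=2$. This cost exceeds $C_{n_l}^{i_l}+r$. Minimizing over $j$ gives

$$
\Delta_l>\Delta_{l-1}+\Delta_{l-2}+r .
$$

The numbers $x_l=1+\Delta_l/r$ thus satisfy $x_0=1$, $x_1>2$ and $x_l>x_{l-1}+x_{l-2}$. By induction, $x_l\ge(3/2)^l$.

Finally, following $i_h$ until $n_h$ and then $k$ until $L$ shows that $Z(A)\ge\Delta_h$. Hence $h\le\log_{3/2}(1+Z(A)/r)\le3\log(1+Z(A)/r)$. ∎

## Appendix C. Proof of Theorem 1

Let phase $j$ start at $\tau_j$ and have horizon $L_j\le\tau_j$.

**Step 1: Learning error.** The centered bits are $\frac12$-sub-Gaussian. Theorem 2 of Abbasi-Yadkori et al. (2011) then gives, with probability at least $1-\delta'$,

$$
\|\widehat\theta_t-\theta^\star\|_{V_t}\le\tfrac12\sqrt{\log(\det V_t/M^d)+2\log(1/\delta')}+S\sqrt M .
$$

The arithmetic–geometric mean inequality gives $\log(\det W_{t+1}/M^d)\le\Lambda_t$, and $V_t\preceq W_{t+1}$. So the *confidence event* $\|\widehat\theta_t-\theta^\star\|_{V_t}\le\beta_t$ fails with probability at most $\delta/(2t^2)$. On this event, every context satisfies

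$$
0\le\phi^\top\theta^\star-\ell_t^-(\phi)\le2\beta_t\|\phi\|_{V_t^{-1}}.\tag{3}
$$

We use the standard potential argument, as in Cheng et al. Since $W_{t+1}-W_t\preceq MI\preceq W_t$ and $u\le2\log(1+u)$ on $[0,1]$, the executed contexts satisfy $\sum_{t\le T}\sum\|\phi\|^2_{W_t^{-1}}\le2\Lambda_T$. By Cauchy–Schwarz,

$$
\sum_{t\le T}\sum\|\phi\|_{W_t^{-1}}\le\sqrt{2MT\Lambda_T}.\tag{4}
$$

At most $MD$ observations are pending, so $W_t\preceq(1+D)V_t$. Within a phase starting at $\tau$, the eigenvalues of $W_\tau^{-1/2}W_tW_\tau^{-1/2}$ are at least one and have product at most $2\tau^\varepsilon$. Hence $W_t\preceq2\tau^\varepsilon(1+D)V_\tau$.

On the confidence events, the learner's true cost therefore exceeds its frozen cost by at most $\sqrt{2T^\varepsilon}\mathcal L_T$. The benchmark's true cost is at least its frozen cost.

**Step 2: Phases and work.** A cut phase raises $\log\det W$ by more than $\log(2\tau_j^\varepsilon)$. Phases begun by $T$ end by $2T$, and $\Lambda_{2T}\le2d\log(2T)$. Also $\log(2\tau)\le\kappa_T\log(2\tau^\varepsilon)$ for $\tau\le T$. Therefore

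$$
\sum_{j\text{ cut},\ \tau_j\le T}\log(2\tau_j)\le2d\kappa_T\log(2T).\tag{5}
$$

Each block $[2^b,2^{b+1})$ has one complete phase, and every cut at least doubles the determinant. So $O(d\log(2T))$ phases begin by $T$.

Block $b$ contains at most $d(b+2)/(1+b\varepsilon)\le2d\kappa_{2^b}$ cut phases. Each phase of this block that begins by $T$ uses at most $2^{b+1}q_T$ steps. Summing over $2^b\le T$ gives at most $12d\kappa_TTq_T$ steps.

**Step 3: Tracking error.** Condition on the history at the start of a phase and on its samples. By Assumption 2, all path increments over the horizon are now fixed, and they lie in $[0,B]$.

Treat $-\xi_\pi$ as a cost incurred just before an attempt. By induction on the epoch, the successive leaders' total cost is at most the final leader's total cost. Thus, on every prefix of the attempt, the followed increments sum to at most those of any path plus $\max_\pi\xi_\pi$.

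An attempt has at most $5\sqrt L$ stretches with a fixed leader. Each stretch has at most three epochs at which the followed run differs from that of the preceding epoch. At those epochs, the learner's frozen cost exceeds the run's by at most $B$. At all other epochs the two stores agree, so the costs are equal.

Suppose phase $j$ makes $N_j$ attempts, and let $A_j$ be its set of sampled runs. The learner's frozen cost over the first $n$ epochs of the phase is then at most

$$
P_n(A_j)+N_jB\sqrt{L_j}\,\big(15+\log(4q_{\tau_j}^3L_j^2)\big).\tag{6}
$$

We next bound $N_j$. An attempt fails its initial test with probability at most $1/4$. Given the other perturbations, path $\pi$ leads at a fixed epoch exactly when $\xi_\pi$ exceeds some threshold $v$. If $\xi_\pi>v+B$, it also leads at the next epoch. By memorylessness, the leader changes with probability at most $1-e^{-1/\sqrt L}\le1/\sqrt L$ per epoch.

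Markov's inequality bounds the probability of more than $4\sqrt L$ changes by $1/4$. Each attempt is thus abandoned with conditional probability at most $1/2$, so $(4/3)^{N_j}$ has conditional mean at most 2. The process $2^{-J}(4/3)^{N_1+\dots+N_J}$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$,

$$
N_1+\dots+N_J\le4\big(J+\log(1/\delta)\big)\qquad\text{for all }J.\tag{7}
$$

Almost surely, (7) holds with a finite random constant in place of $\log(1/\delta)$.

**Step 4: Comparison with the benchmark.** In phase $j$, add the benchmark as run 0, and let $Z_j=Z(A_j)$. Both are defined over the full horizon $L_j$, even if the phase is cut. Define a reserve by $r_1=B$ and

$$
r_{j+1}=\begin{cases}r_j+Z_j&\text{if phase }j\text{ is complete},\\ B&\text{if it is cut}.\end{cases}
$$

The reserve $r_j$ is $\mathcal F_{\tau_j}$-measurable. Since $Z_j\le BL_j$, we have $r_j\le B\tau_j$ and $r_j+Z_j\le2B\tau_j$.

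Call phase $j$ *bad* if run 0 is $r_j$-ahead in $A_j\cup\{0\}$, or if it is the unique cheapest run at time $L_j$. In every other phase,

$$
P_n(A_j)-C_n^0\le r_j\quad\text{for all }n\le L_j,
\qquad
P_{L_j}(A_j)-C_{L_j}^0\le-Z_j.\tag{8}
$$

Split the phases begun by $T$ into groups, ending a group after each cut phase. The first phase of a group has reserve $B$, and all its phases except the last are complete and finished. Apply the second inequality of (8) to these phases, and the first inequality to the last phase.

If no phase is bad, the differences $P_n(A_j)-C_n^0$ over the executed epochs of a group therefore sum to at most $B$. Together with Step 1, the phase count, (6) and (7), this proves (2).

**Step 5: Counting bad phases.** Given $\mathcal F_{\tau_j}$, the parameter $\theta^\star$ and the samples are independent draws from $\mu_{\tau_j}$. By Assumption 2, their cost sequences are obtained from one $\mathcal F_{\tau_j}$-measurable map, so they are exchangeable. At most one run is uniquely cheapest at time $L_j$. Lemma 1 now gives

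$$
\Pr(j\text{ is bad}\mid\mathcal F_{\tau_j})\le\frac{3\,\mathbb E[w_j\mid\mathcal F_{\tau_j}]}{q_{\tau_j}},
\qquad w_j=1+\log(1+Z_j/r_j).
$$

In a group whose last phase is $j$, the logarithms telescope to $\log((r_j+Z_j)/B)\le\log(2\tau_j)$. By (5) and the phase count, every execution satisfies

$$
\sum_{\tau_j\le T}w_j=O\big(d\kappa_T\log(2T)\big)=O\Big(d\sum_{t\le T}\frac{\kappa_t}t\Big)\qquad\text{for all }T,
$$

with universal constants. The second bound uses $\kappa_t\ge\kappa_T/2$ for $t\ge\sqrt T$.

Because $1/q_t$ is nonincreasing, summation by parts gives $\sum_{\tau_j\le H}w_j/q_{\tau_j}=O(dQ_H)$. The expected number of bad phases begun by $H$ is thus at most $CdQ_H$. A union bound gives the stated probability.

If $Q_\infty<\infty$, then almost surely only finitely many phases are bad and only finitely many confidence events fail. Each affected phase changes the preceding bounds by $O(BL_j)$, so together they add a finite amount to the regret. The almost-sure form of (7) completes the proof. ∎

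## Appendix D. Lower Bounds for Policy Regret

### D.1 Proof of Theorem 2(b)

Suppose the learner uses at most $cTq_T$ steps by epoch $T$. We draw the policy and inputs at random, independently of $\theta^\star$, and fix them at the end.

**Inputs.** Let $\mu$ be uniform on $[0,1]$ and all contexts zero. The learner's execution is then independent of $\theta^\star$. The store holds one of two results $g_0,g_1$.

Round $n$ consists of two epochs. In the first, there is no task and preparation is free. In the second, preparation costs 1 and one task arrives. The task costs 0 using $g_{b_n}$ and 1 natively, and is incompatible with the other result. The $b_n$ are independent fair bits.

**Policy.** Block $j\ge1$ consists of rounds $8^{j-1}<n\le8^j$ and ends at epoch $T_j=2\cdot8^j$. A run needs more than $T_j/8$ steps to reach this block. So at most $m_j=\lceil8cq_{T_j}\rceil$ runs reach it by $T_j$.

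Divide $[0,1]$ into $2^{j+1}m_j$ equal *level-$j$ cells*. Label each cell *good* independently with probability $p_j=1/(2m_j)$. The policy contains the sequence $(b_n)$ as a built-in forecast. If $\theta$ lies in a good level-$j$ cell, it prepares $g_{b_n}$ in advance and pays nothing in block $j$. Otherwise, and in round 1, it holds nothing and executes natively.

**A virtual execution.** Consider the learner's execution through block $j$ with the true labels below level $j$ and no good cell at level $j$. Let $U_j$ be the set of level-$j$ cells whose runs it advances into this block. Then $|U_j|\le m_j$.

The cell $z_j$ of $\theta^\star$ lies in $U_j$ with probability at most $2^{-j-1}$. By Borel–Cantelli, almost surely $z_j\notin U_j$ for all large $j$.

In this execution, the learner has no information about a bit of block $j$ before its task arrives. In each of the $7\cdot8^{j-1}$ rounds, it pays at least 1 with conditional probability at least $1/2$. By Azuma's inequality and Borel–Cantelli, almost surely it pays at least $3\cdot8^{j-1}$ for all large $j$.

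**The real execution.** Let $E_j$ be the event that $z_j$ is good and no cell of $U_j$ is good. On $E_j$, the real and virtual executions agree through block $j$.

Condition on $\theta^\star$, all input bits, the learner's randomness and the labels below level $j$. This determines $U_j$. If $z_j\notin U_j$, the conditional probability of $E_j$ is at least $p_j(1-p_j)^{m_j}\ge p_j/2$.

Since $q_t$ is nondecreasing, divergence of $\sum_t1/(tq_t)$ implies $\sum_jp_j=\infty$. By Lévy's conditional Borel–Cantelli lemma, $E_j$ occurs infinitely often almost surely.

On $E_j$, the benchmark pays at most $8^{j-1}$ through epoch $T_j$. For large $j$, this gives $R_{T_j}^{\mathsf P}\ge2\cdot8^{j-1}=T_j/8$. By Fubini's theorem, some fixed choice of labels and bits has this property almost surely. ∎

### D.2 Proof of Proposition 2

Use the same construction, with $m_j\ge1$ any integer bound on the learner's work by $T_j$. Draw $\theta^\circ$ uniformly, label as good exactly the cells containing it, and set $\theta^\star=\theta^\circ$.

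The execution with no good cells is independent of $\theta^\circ$. With probability at least $1-\sum_j2^{-j-1}=1/2$, it never tests a cell containing $\theta^\circ$ and thus equals the real execution. The cost estimate above then gives $R_{T_j}^{\mathsf P}\ge T_j/8$ for all large $j$. Averaging fixes $\theta^\circ$ and the inputs. ∎

## Appendix E. Adaptive Inputs

### E.1 Proof of Lemma 2

For $v=t-1+u$ with $t\le H$ and $u\in[0,1)$, put

$$
I(v)=\mathbf 1\{X_t\le u\},\quad p(v)=\Pr(X_t\le u\mid\mathcal F_t),\quad q(v)=q_t,\quad c(v)=\tfrac12q(v)p(v).
$$

Set $1/q(v)=0$ for $v\ge H$, and let $Q=\sum_{t\le H}1/(tq_t)$. Then

$$
\sum_{t\le T}X_t=\int_0^T(1-I),\qquad \int_0^\infty\frac{dy}{(1+y)q(y)}\le Q .
$$

Call a weight $w\ge0$ on $[0,H)$ *predictable* if its restriction to $[t-1,t)$ is determined by $\mathcal F_t$. For such weights, $\mathbb E\int wI=\mathbb E\int wp$.

**Step 1: The sampled minima.** Let $s=(1-p)^q$, so $\sqrt s\le e^{-c}$. Given $\mathcal F_t$, the mean of $Y_t$ is $\int_{t-1}^ts$. If $Y_t'$ is a conditionally independent copy, then

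$$
\operatorname{Var}(Y_t\mid\mathcal F_t)\le\tfrac12\mathbb E\big[|Y_t-Y_t'|\bigm|\mathcal F_t\big]=\int_{t-1}^ts(1-s)\le2\int_{t-1}^t(e^{-c}-s).
$$

The last step uses $s(1-s)\le2(\sqrt s-s)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process

$$
\exp\Big(\tfrac12\sum_{t\le T}Y_t-\tfrac12\int_0^Te^{-c}\Big)
$$

is a supermartingale. Outside an event of probability $e^{-x}$, we thus have $\sum_{t\le T}Y_t\le\int_0^Te^{-c}+2x$ for all $T$.

It remains to show that $\int_0^T(e^{-c}-1+I)\le4$ for all $T$, outside an event of probability $38Q$. Points with $c>\max\{6,2\log(1+v)\}$ contribute at most $\int_0^\infty(1+v)^{-2}dv=1$. Two ranges remain.

**Step 2: The range $c\le6$.** Put $h=(1-e^{-c})\mathbf 1\{c\le6\}$ and $U(v)=\int_0^vh\le v$. Use the predictable weight $w=\mathbf 1\{c\le6\}/(1+U)$.

If this range contributes more than 1 at some $T$, then $\int_0^TI\,\mathbf 1\{c\le6\}>1+U(T)$, and hence $\int wI\ge1$. In this range $c\le7h$, so

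$$
\int wp\le14\int\frac{h(v)\,dv}{(1+U(v))\,q(U(v))}\le14Q .
$$

By Markov's inequality, this event has probability at most $14Q$.

**Step 3: Weights for the middle range.** Define

$$
\mathcal M=\{v:6<c(v)\le2\log(1+v)\},\qquad G(v)=1+\int_{\mathcal M\cap[0,v]}e^{-c}\le1+v .
$$

The *stage* of $v$ is $k(v)=\lfloor\log G(v)\rfloor$. A point $v\in\mathcal M$ is *active* at the integer level $k$ if $k(v)\le k\le k(v)+c(v)/2$.

Build a new predictable weight from left to right. In stage $k$, set $w=e^{-c-k}$ on $\mathcal M$ until the total weight active at level $k$ reaches 1. Set $w=0$ elsewhere.

Points of earlier stages that are active at level $k$ are also active at level $k-1$. By induction, the active weight at every level is at most 1. It equals 1 if stage $k$ finishes, because $e^{-c-k}$ integrates to $e-1>1$ over the part of $\mathcal M$ in a finished stage.

Each $v\in\mathcal M$ is active at no fewer than $c(v)/2$ levels, and each such level satisfies $k\le2\log(1+v)$. Therefore

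$$
\int wp=4\int\frac{w\,(c/2)}{q}\le4\sum_{k\ge0}\frac1{q(e^{k/2}-1)}\le4\Big(\frac1{q_1}+2Q\Big)\le12Q .
$$

**Step 4: The middle range.** Suppose $\mathcal M$ contributes more than 2 at some $T$. Then

$$
\int_{\mathcal M\cap[0,T]}(1-I)<G(T)-3 .
$$

In particular $G(T)>3$. So stage $k=k(T)-1\ge0$ has finished, and $G(T)<e^{k+2}$.

The points active at level $k$ precede $T$ and have total weight 1. They satisfy $w\le e^{-c/2-k}\le e^{-k-3}$. The integral of $w(1-I)$ over them is thus at most $1/e$, which gives $\int wI\ge1/2$. By Markov's inequality, this has probability at most $24Q$.

Outside events of total probability $38Q$, the three ranges contribute at most $1+1+2=4$. ∎

### E.2 Proof of Theorem 3(a)

Set $X_t=J_t^-(\mathsf A(s_t,\theta^\star))/B$ and $Y_t=J_t^-(a_t)/B$. These satisfy the hypotheses of Lemma 2. On the confidence event at epoch $t$, inequality (3) gives

$$
J_t(a_t)-J_t(\mathsf A(s_t,\theta^\star))\le2\omega\beta_t\sum\|\phi\|_{V_t^{-1}}+B(Y_t-X_t),
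$$

where the sum is over executed assignments. By (4) and $W_t\preceq(1+D)V_t$, the first terms total at most $\mathcal L_T$. Lemma 2 with $x=\log(1/\delta)$ proves the first claim.

For the second claim, apply Lemma 2 to the epochs after $t_0$. This gives

$$
\Pr\Big(\sup_T\sum_{t\le T}(Y_t-X_t)=\infty\Big)\le e^{-x}+38\sum_t\frac1{tq_{t_0+t}} .
$$

By dominated convergence, the right side tends to zero as $x,t_0\to\infty$. Almost surely only finitely many confidence events fail, and they add a finite amount to the regret. ∎

### E.3 Proof of Theorem 3(b)

Suppose the learner makes at most $cTq_T$ calls, with $c$ a positive integer. Let $\mu$ be uniform on $[0,1]$ and all contexts zero. Each epoch has one task of native cost 1, and the store holds one result.

Block $j\ge1$ consists of epochs $2^{j-1}<t\le2^j$. Divide $[0,1]$ into $4^j$ equal cells, and label each good independently with probability $p_j=1/(32cq_{2^j})$. Each cell has its own result, with zero preparation and execution costs. During block $j$, the catalogue contains those of these results that the learner has not yet used.

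The scheduler returns the result of the cell containing $\theta$ if this cell is good and its result is in the catalogue. Otherwise it returns the native schedule. The following three statements hold almost surely.

1. *The learner pays at least $\frac782^j-O(1)$ through epoch $2^j$.* Each call reveals at most one new label. The number of good cells found in block $j$ is thus dominated by a binomial variable of mean $2^j/32$. By Chernoff's bound and Borel–Cantelli, it is eventually at most $2^j/16$. Each such cell saves at most 1.
2. *For all large $j$, the learner does not use the result of the cell containing $\theta^\star$.* Its execution is independent of $\theta^\star$, and it uses at most $2^{j-1}$ of the $4^j$ results. These probabilities are summable.
3. *The cell containing $\theta^\star$ is good for infinitely many $j$.* These events are independent, and $\sum_jp_j=\infty$.

In the large blocks of the third kind, the benchmark pays nothing. Its total cost through epoch $2^j$ is then at most $2^{j-1}$, so $R_{2^j}^{\mathsf A}\ge\frac382^j-O(1)$ infinitely often. Fubini's theorem fixes the labels. ∎
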